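# Limits of robust network routing by relaxed Schrödinger bridges

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how robust against a single link failure a Schrödinger bridge can be made by choosing its prior before the marginals are known. The benchmark is the most robust plan that meets the marginals exactly. On an unweighted network with $m$ links, the ratio of the two losses never exceeds $m$. For the relaxed bridge with terminal penalty $\eta$, we construct a network, with horizon $N=O((1+\eta)\log m)$, on which every Markov prior has ratio $\Omega\big(m/((1+\eta)\log m)\big)$. For fixed $N$ and $\eta$, the best ratio that can be guaranteed on all networks lies between $m^{1-O((1+\eta)/N)}$ and $O\big(m^{2/3+\sqrt{(N+1)/\eta}}\big)$. For the classical bridge, with any fixed horizon $N\ge6$, it is $\Theta(m^{2/3})$.

## I. Introduction

A relief agency knows its road network long before it learns where its supplies will be and where they will be needed. It can assign weights to the roads in advance and, when the call comes, compute a dispatch plan from them. The plan should not stake the whole shipment on one road if the network offers many. How much protection can a good choice of weights provide?

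Chen, Georgiou, Pavon and Tannenbaum [1], following their papers [2], [3], propose a scheme of this kind. The weights define a prior on paths of length $N$. The plan minimizes relative entropy with respect to the prior, plus $\eta$ times the divergence of its final distribution from the desired one. It is computed by an iteration that contracts Hilbert's metric with ratio below $\eta/(1+\eta)$, which is $1/2$ in their main case $\eta=1$. Robustness is sought by taking the adjacency matrix as prior, but no quantitative guarantee is given. Since general priors are allowed, one may hope that a better prior supplies one.

In this paper, we show that this hope fails almost completely. We measure the largest mass lost when one link fails and compare it with the optimum for the same marginals. Any plan is within a factor $m$ of the optimum, where $m$ is the number of links. For $\eta=1$, on a suitable network with logarithmic horizon, no prior improves this factor by more than $O(\log m)$. The relaxation itself is responsible: for a fixed horizon and a hard terminal constraint, a well-chosen prior always achieves $O(m^{2/3})$, and this order is optimal for $N\ge 6$. The change between the two behaviors occurs when $\eta$ is of order $N$.

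The closest earlier bounds concern oblivious routing, since a bridge with a single destination is an oblivious routing. Without a deadline, the optimal ratio on undirected graphs with $n$ nodes is $O(\log n)$ [4]. On directed graphs there is a lower bound $\Omega(\sqrt n)$ for a single destination [5], and an upper bound $O(\sqrt n\log n)$ for a single source or destination [6]. For many commodities there is a lower bound $\Omega(n)$, on a dense capacitated graph [7]. In terms of the number of links, both lower bounds are of order $\sqrt m$. Congestion costs have recently been added to bridges on graphs [9], [10], for given marginals.

Several ingredients have precedents. Link weights arise as multipliers of an entropy problem in [8], for a known traffic matrix. Uniqueness of shortest paths is used in [11] to show that a product of matrices supported on a graph cannot always be made constant. Forcing unique paths by directions in convex position goes back to Behrend [12] and Hesse [13]. We also use the standard Markovian projection of a path law; see, e.g., [14].

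The paper is organized as follows. Section II formulates the problem and Section III states the results. Section IV contains two lemmas, which are applied in Section V to prove the nearly linear lower bounds. Section VI constructs a good prior for large $\eta$. Section VII shows that the exponent $2/3$ is sharp for classical bridges.

## II. Robustness of Schrödinger bridges

Consider a directed graph $(\mathcal X,\mathcal E)$, with loops allowed and no parallel links. Paths may repeat nodes, and have $N$ links unless stated otherwise. We call the graph an *$N$-network* if every ordered pair of nodes is joined by such a path. Throughout, $m\ge2$, logarithms are natural, and $c_0>0$ is an absolute constant.

A *prior* consists of nonnegative matrices $M(0),\dots,M(N-1)$ supported on $\mathcal E$. It gives the path $x=(x_0,\dots,x_N)$ the weight
$$\mathfrak M(x)=\prod_{t=0}^{N-1}M_{x_tx_{t+1}}(t).$$
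Let $G(s,y)$ be the total weight of the paths from $s$ to $y$, and put $G(s,T)=\sum_{y\in T}G(s,y)$. As in [1], we require $G(s,y)>0$ for all $s,y$. The positive initial weights of [1] do not affect the solution and are omitted.

One result also covers *priors with $k$ memory states*. These are obtained from a product weight as above on $\mathcal X\times\{1,\dots,k\}$ by summing out the second coordinate. They must still respect $\mathcal E$ and satisfy $G>0$.

A *plan* is a probability distribution $P$ on paths, with marginals $p_0$ and $p_N$. A *demand* is a pair $(\nu_0,\nu_N)$ of probability distributions on $\mathcal X$. For $0<\eta<\infty$, the *bridge* $P^*$ minimizes
$$\mathbb D(P\|\mathfrak M)+\eta\,\mathbb D(p_N\|\nu_N)\quad\text{subject to } p_0=\nu_0 ,$$
where $\mathbb D$ is relative entropy. For $\eta=\infty$, the penalty is replaced by the constraint $p_N=\nu_N$. The bridge has the form
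$$P^*(x)=a(x_0)\,\mathfrak M(x)\,\varphi(x_N). \tag{1}$$
For $\eta=\infty$ this is classical [3, Theorem 1]. For finite $\eta$, writing $p_N$ for the final marginal of $P^*$,
$$\varphi=(\nu_N/p_N)^\eta\ \text{ on }\operatorname{Supp}\nu_N,\qquad \varphi=0\ \text{ elsewhere}. \tag{2}$$
This is the generalized Schrödinger system of [1]. It holds with memory as well. Indeed, the objective is strictly convex, and $u\log u$ has infinite slope at $0$. So the minimizer charges every path of positive weight between the two supports, and (1)–(2) are its Lagrange conditions.

The *load* of a plan is the largest mass that one link failure can intercept:
$$\mathcal L(P)=\max_{e\in\mathcal E}P(\text{the path contains }e).$$
Let $\mathcal L^*$ be the least load of a plan with marginals exactly $\nu_0$ and $\nu_N$. The *competitive ratio* of a prior is the supremum of $\mathcal L(P^*)/\mathcal L^*$ over all demands.

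**Problem 1.** Determine $R(m,N,\eta)$, the maximum over $N$-networks with at most $m$ links of the infimum over priors of the competitive ratio.

Some link carries mass at least $1/m$ in the first step, so $\mathcal L^*\ge1/m$. A demand consisting of two point masses is met exactly by its bridge. Hence
$$1\le R(m,N,\eta)\le m .$$

## III. Main results

The first theorem shows that the trivial upper bound is nearly attained. By an undirected network we mean one in which every link has its reverse.

**Theorem 1.** *Let $0<\eta<\infty$ and*
$$d=\lceil(3+2\eta)\log_2m\rceil+1,\qquad N=2d+2,\qquad r=\lfloor m/(18d+9)\rfloor .$$
*If $r\ge2$, there is an undirected $N$-network with at most $m$ links on which every prior has a demand with*
$$\mathcal L^*\le 2/r,\qquad \mathcal L(P^*)\ge1-2/r .$$
*Consequently, for this $N$, we have $R(m,N,\eta)\ge c_0\,m/((1+\eta)\log m)$.*

**Example 1.** Take $\eta=1$ and $m=10^6$, so that $N=204$ and $r=547$. Whatever the prior, some demand sends more than $99.6\%$ of the mass over one link. The same demand can be met exactly with less than $0.4\%$ on every link.

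On directed networks the obstruction persists for all long horizons. It also survives the use of several priors and of memory.

**Theorem 2.** *Let $0<\eta<\infty$, $N\ge8$ and $q,k\ge1$. There is an $N$-network with at most $m$ links with the following property. For any $q$ priors with $k$ memory states, there is a demand with a single source for which every convex combination $P$ of the $q$ bridges satisfies*
$$\frac{\mathcal L(P)}{\mathcal L^*}\ \ge\ \frac{c_0\,m^{1-48(1+\eta)/N}}{q^5k^4\,\big((1+\eta)\log m\big)^3}.$$

The picture changes when the penalty is large compared with the horizon.

**Theorem 3.** *For every $\eta\in(0,\infty]$, every $N$-network with $m$ links has a time-invariant prior whose competitive ratio is at most*
$$7N^{2/3}\,m^{2/3+\sqrt{(N+1)/\eta}}\quad\text{if }\eta<\infty,\qquad\qquad Nm^{2/3}+1\quad\text{if }\eta=\infty .$$

**Theorem 4.** *Let $N\ge6$, $r\ge1$ and $\eta\in(0,\infty]$. There is an $N$-network with at most $384r^3$ links on which every prior has a demand with*
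$$\mathcal L^*\le 1/r^2,\qquad \mathcal L(P^*)+\|p_N-\nu_N\|_\infty\ge1/14 .$$

**Corollary 5.** *For fixed $N\ge6$, we have $R(m,N,\infty)=\Theta(m^{2/3})$. For fixed $N\ge8$ and $\eta<\infty$,*
$$1-\frac{48(1+\eta)}N\ \le\ \liminf_{m\to\infty}\frac{\log R}{\log m}\ \le\ \limsup_{m\to\infty}\frac{\log R}{\log m}\ \le\ \frac23+\sqrt{\frac{N+1}{\eta}} .$$

*Proof.* For $\eta=\infty$, combine Theorems 3 and 4 with $r=\lfloor(m/384)^{1/3}\rfloor$, noting that $p_N=\nu_N$. For finite $\eta$, combine Theorem 3 with Theorem 2 for $q=k=1$. ∎

Thus a guarantee $O(m^{1-\varepsilon})$ at a fixed horizon $N\ge8$ requires $1+\eta\ge\varepsilon N/48$. The contraction bound $\eta/(1+\eta)$ of [1] is then at least $1-48/(\varepsilon N)$. Conversely, $\eta=36(N+1)$ already gives $O(m^{5/6})$.

## IV. Attraction and recombination

The lower bounds rest on two facts. First, a relaxed bridge abandons its target when some destination has a much larger prior weight.

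**Lemma 1.** *Let $\eta<\infty$, $q\ge 1$ and $2qr\le m$. Let $T_0$ be a set of $r$ nodes with $0<\nu_N(y)\le2/r$ for $y\in T_0$, and let $\nu_N(y^*)\ge1/(qr)$. Let $\mathcal A$ be a set of paths ending in $T_0$. Suppose that, for all $s\in\operatorname{Supp}\nu_0$ and $y\in T_0$, the paths of $\mathcal A$ from $s$ to $y$ have total weight at most $m^{-2-2\eta}G(s,y^*)$. Then $P^*(\mathcal A)\le1/m$.*

*Proof.* Put $\gamma=m^{-2-2\eta}$, and let $\mathcal A_y$ consist of the paths of $\mathcal A$ ending at $y$. By (1) and (2),
$$P^*(\mathcal A_y)\le\gamma\varphi(y)\sum_sa(s)G(s,y^*)=\gamma\,p_N(y^*)\frac{\varphi(y)}{\varphi(y^*)}\le\frac{\gamma\,(2q)^\eta}{p_N(y)^\eta}.$$
Since $p_N(y)\ge P^*(\mathcal A_y)$, we obtain $P^*(\mathcal A_y)\le2q\gamma^{1/(1+\eta)}=2q/m^2$. Now sum over $T_0$. ∎

Second, such destinations cannot always be avoided. When routes cross, a Markov prior also gives weight to all the paths obtained by switching between them. Below, $H$ and $I$ denote Shannon entropy and mutual information. Positivity of $G$ is not needed.

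**Lemma 2.** *Let $\mathfrak M$ have $k$ memory states, and let $T$ be a set of nodes. For $f$ in a finite set $F$, let $\mathcal A_f$ be a set of paths from a node $s_f$ to $T$, with $\mathfrak M(\mathcal A_f)>0$. Draw $f$ uniformly, and then draw $X$ from $\mathfrak M$ conditioned on $\mathcal A_f$. Let $V$ be a function of $f$. Suppose that, at each time $t$ in a set $\mathcal T$, the value of $V$ is determined by $(X_0,\dots,X_{t-1})$ and also by $(X_t,X_{t+1})$. Then*
$$\frac1{|F|}\sum_{f\in F}\log\frac{G(s_f,T)}{\mathfrak M(\mathcal A_f)}\ \ge\ \sum_{t\in\mathcal T}\big(H(V|X_t)-\log k\big).$$

*Proof.* Let $w$ be the product weight on paths with memory. Given $f$, draw $Y$ from $w$ conditioned on its projection $X$ lying in $\mathcal A_f$. Since $X_0$ is a function of $f$,
$$\mathbb E\log\mathfrak M(\mathcal A_f)=\mathbb E\log w(Y)+H(Y|f)\le\mathbb E\log w(Y)+H(Y|X_0).$$

Let $Y'$ be the Markov chain whose consecutive pairs have the same laws as those of $Y$, and let $X'$ be its projection. Then $X'$ ends in $T$, and $X_0'$ has the law of $X_0$. Moreover $\mathbb E\log w(Y')=\mathbb E\log w(Y)$. The Gibbs variational inequality, applied for each starting node, gives
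$$\mathbb E\log G(s_f,T)\ge\mathbb E\log w(Y')+H(Y'|X_0').$$
Subtracting, the average in the statement is at least
$$H(Y')-H(Y)=\sum_{t\ge1}I(Y_{t+1};Y_0,\dots,Y_{t-1}\,|\,Y_t).$$
Every term is nonnegative. For $t\in\mathcal T$, given $Y_t$, both arguments of $I$ determine $V$. That term is therefore at least $H(V|Y_t)\ge H(V|X_t)-\log k$. ∎

## V. Networks on which every prior fails

Our networks are built from *junctions* and *corridors*. A corridor of width $r$ from one junction to another consists of $r$ two-link paths, each through its own *relay* node.

*Proof of Theorem 1.* Take junctions $z\in\mathbb Z_{2d+1}$, and join consecutive ones by undirected corridors of width $r$. Attach a set $T_z$ of $r$ leaves to each junction, and put a loop at every node. There are $(2d+1)(8r+1)\le m$ links. The diameter is $2d+2=N$, so this is an $N$-network. Let $T$ be the set of all leaves.

Fix a prior and put $G'=M(1)\cdots M(N-1)$. Let $v=\pm1$, $s\in T_z$ and $y\in T_{z+dv}$. The distance from $s$ to $y$ is exactly $N$. Every path between them therefore goes first to $z$, and then through $d$ corridors in direction $v$ without stopping. In particular,
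$$0<G(s,y)=M_{sz}(0)\,G'(z,y). \tag{3}$$

Apply Lemma 2, with $k=1$, to the matrices $M(1),\dots,M(N-1)$, restarting the clock at $0$. Let $F$ consist of all pairs $f=(z,v)$, and put $V=v$. Let $y_f$ maximize $G'(z,\cdot)$ on $T_{z+dv}$, and let $\mathcal A_f$ be the set of paths of length $N-1$ from $z$ to $y_f$.

At each of the times $t=2,4,\dots,2d-2$, the node $X_t$ is a uniform junction independent of $V$. Both $(X_0,X_1)$ and $(X_t,X_{t+1})$ determine $V$. Hence some $f=(z,v)$ satisfies
$$G'(z,T)\ge2^{d-1}G'(z,y_f)\ge m^{3+2\eta}G'(z,y_f).$$
Let $y^*$ maximize $G'(z,\cdot)$ on $T$. We have $|T|\le m$ and $G(s,y^*)\ge M_{sz}(0)G'(z,y^*)$. So (3) yields
$$G(s,y)\le m^{-2-2\eta}G(s,y^*)\qquad(s\in T_z,\ y\in T_{z+dv}).$$

Consider the demand
$$\nu_0=\operatorname{Unif}(T_z),\qquad\nu_N=(1-1/r)\operatorname{Unif}(T_{z+dv})+(1/r)\,\delta_{y^*}.$$
It can be met by spreading mass $1-1/r$ over $r$ link-disjoint paths and routing the remaining $1/r$ arbitrarily. Thus $\mathcal L^*\le2/r$.

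By Lemma 1 with $q=1$, the bridge delivers at least $1-1/m$ to $y^*$. At most $1/r$ of this mass starts at $y^*$, and the rest must use the link from the junction of $y^*$. Hence $\mathcal L(P^*)\ge1-2/r$. Finally, $R\ge\max\{1,r/2-1\}\ge r/4$. ∎

The remaining constructions use a device that ensures connectivity. Let $D$ be a directed graph with no isolated nodes. Its *completion* has two new nodes $o,o'$, the *bypass link* $(o,o')$, a link from each node of $D$ to $o$, and a link from $o'$ to every node, including itself.

The completion is an $N$-network for all $N\ge3$, and has at most eight times as many links as $D$. A path between nodes of $D$ either uses the bypass link or stays in $D$. In the latter case we call it *direct*. We write $G^0(s,y)$ for the total weight of the direct paths from $s$ to $y$.

*Proof of Theorem 2.* Put
$$d=\min\{\lfloor(N-1)/2\rfloor,\ \lceil(1+\eta)\log m\rceil+1\},\qquad g=m^{(3+2\eta)/(d-1)},\qquad b=\lceil qkg\rceil .$$
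Then
$$2\le d\le4(1+\eta)\log m,\qquad g\le e^3m^{12(1+\eta)/N}. \tag{4}$$
Let $r=\lfloor m/(32d^3b^4)\rfloor$. If $r<2$, the claimed bound is at most $1$ for a suitable $c_0$, and any demand consisting of two point masses suffices. So assume $r\ge2$.

Define
$$Z=\mathbb Z_{db}\times\mathbb Z_{db^2},\qquad S=\{(i,i^2):0\le i<b\}\subset Z .$$
If $v_1+\dots+v_d=dv$ with $v_1,\dots,v_d,v\in S$, the equation also holds over the integers. Strict convexity then forces $v_1=\dots=v_d=v$.

The graph $D$ has junctions $(\ell,z)$ for $0\le\ell\le d$ and $z\in Z$. For $\ell<d$ and $v\in S$, a directed corridor of width $r$ leads from $(\ell,z)$ to $(\ell+1,z+v)$. Each $(d,z)$ has links to its own set $T_z$ of $r$ leaves, and each leaf has a loop. Since $D$ has at most $4rd^3b^4$ links, its completion has at most $m$. Let $T$ be the set of all leaves.

For $f=(z,v)\in Z\times S$, put $s_f=(0,z)$. A direct path from $s_f$ to $T_{z+dv}$ makes $d$ moves in direction $v$, reaches a leaf at time $2d+1\le N$, and waits there. Say that a prior *serves* $f$ if
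$$\max_{y\in T_{z+dv}}G^0(s_f,y)>g^{1-d}\,G(s_f,T). \tag{5}$$

We claim that each prior serves fewer than $kg|Z|$ pairs. Suppose instead that it serves a set $F$ with $|F|\ge kg|Z|$. Apply Lemma 2 with $V=v$, taking for $\mathcal A_f$ the direct paths to a maximizing leaf in (5). At each of the times $t=2,4,\dots,2d-2$, both relays $X_1$ and $X_{t+1}$ determine $V$. Moreover $(V,X_t)$ determines $f$, so
$$H(V|X_t)\ge\log|F|-\log|Z|\ge\log(kg).$$
The average in Lemma 2 is then at least $(d-1)\log g$. This contradicts (5) and proves the claim.

There are $b|Z|\ge qkg|Z|$ pairs, so some $f=(z,v)$ is served by none of the $q$ priors. Let $y_j$ maximize $G(s_f,\cdot)$ on $T$ for the $j$th prior, and take
$$\nu_0=\delta_{s_f},\qquad\nu_N=(1-1/r)\operatorname{Unif}(T_{z+dv})+\frac1{qr}\sum_{j=1}^q\delta_{y_j}.$$
As before, $\mathcal L^*\le2/r$.

Since $g^{d-1}=m^{3+2\eta}$ and $|T|\le m$, the $j$th prior satisfies $G^0(s_f,y)\le m^{-2-2\eta}G(s_f,y_j)$ for all $y\in T_{z+dv}$. By Lemma 1, each bridge gives mass at most $1/m$ to direct paths ending in $T_{z+dv}$. Every other path that it charges uses the bypass link, or the link to some $y_i$ from its junction. These $q+1$ links are the same for all the bridges. Any convex combination therefore has load at least $(1-1/m)/(q+1)\ge1/(4q)$.

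The ratio is thus at least $r/(8q)$. The theorem follows from (4), $b\le2qkg$ and $r\ge m/(64d^3b^4)$. ∎

## VI. A prior built from tolls

We use priors of the Boltzmann form considered in [3]. Each link $e$ has a *toll* $c_e\ge0$ and weight $\exp(-c_e)$. Write $c(x)$ for the total toll of a path, counted with multiplicity.

Let $\psi_{e,t}(s,y)$ be the fraction of $G(s,y)$ carried by paths that use $e$ at step $t$. Define
$$U_{e,t}=\sum_{s,y}\deg^+(s)\deg^-(y)\,\psi_{e,t}(s,y),\qquad U_e=\sum_tU_{e,t}.$$
Thus $U_e$ is the traffic on $e$ under one reference demand between all pairs of nodes, and $\sum_eU_e=Nm^2$.

**Lemma 3.** *For any $B,\tau>0$ there are tolls in $[0,B]$ such that at most $Nm^2/\tau$ links have a positive toll, and $U_e\le\tau$ whenever $c_e<B$.*

*Proof.* Minimize over $[0,B]^{\mathcal E}$ the smooth convex function
$$\sum_{s,y}\deg^+(s)\deg^-(y)\log G(s,y)+\tau\sum_ec_e .$$
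Its derivative in $c_e$ is $\tau-U_e$. At a minimizer, $c_e<B$ implies $U_e\le\tau$, and $c_e>0$ implies $U_e\ge\tau$. ∎

The next inequality lets this one reference demand control every bridge, however the bridge pairs sources with destinations.

**Lemma 4.** *Let $P$ have the form (1), with a prior without memory, and let $W\subseteq\mathcal X$. Then*
$$P(e\text{ is used at step }t,\ x_N\in W)^2\le\sum_{s}\sum_{y\in W}p_0(s)\,p_N(y)\,\psi_{e,t}(s,y).$$

*Proof.* Let $\alpha>0$ be the probability on the left, before squaring, and let $\pi$ be the joint law of the endpoints. By the Markov property, the endpoints are independent conditionally on this event. Denote their conditional laws by $u$ and $v$. Then $\alpha u(s)v(y)=\pi(s,y)\psi_{e,t}(s,y)$ for $y\in W$, and $p_N(y)\ge\alpha v(y)$. For $u(s)>0$, the Cauchy–Schwarz inequality gives
$$\sum_{y\in W}p_N(y)\psi_{e,t}(s,y)\ge\alpha^2u(s)\sum_{y:\,v(y)>0}\frac{v(y)^2}{\pi(s,y)}\ge\frac{\alpha^2u(s)}{p_0(s)}.$$
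Multiply by $p_0(s)$ and sum over $s$. ∎

*Proof of Theorem 3.* Take the tolls of Lemma 3, with $B$ and $\tau$ specified below independently of the demand. Fix a demand and a plan $Q$ that meets it with load $\omega=\mathcal L^*$. Then
$$\omega\ge1/m,\qquad\nu_0(s)\le\omega\deg^+(s),\qquad\nu_N(y)\le\omega\deg^-(y).$$
Let $\delta$ be the $Q$-probability of paying any toll, so that $\delta\le\omega Nm^2/\tau$. Note also that at most $|\mathcal X|^N\le m^N$ paths start at any node.

Suppose that $p_N\le\Lambda\nu_N$ on a set $W$. For a link with $c_e<B$, Lemmas 3 and 4 give
$$P^*(e\text{ is used},\ x_N\in W)\le\omega\sqrt\Lambda\sum_t\sqrt{U_{e,t}}\le\omega\sqrt{\Lambda N\tau}. \tag{6}$$

*The case $\eta=\infty$.* Take $\tau=Nm^{4/3}$ and $B=Nm\log m$. By (6) with $W=\mathcal X$ and $\Lambda=1$, every link with $c_e<B$ carries at most $\omega Nm^{2/3}$.

The inequality $\mathbb D(P^*\|\mathfrak M)\le\mathbb D(Q\|\mathfrak M)$ implies
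$$\mathbb E_{P^*}c\le\mathbb E_Qc+N\log m\le NB\delta+N\log m .$$
Hence a link with $c_e=B$ carries at most $N\delta+1/m\le\omega(Nm^{2/3}+1)$.

*The case $\eta<\infty$.* Put $\xi=(N+1)/\eta$. If $\xi\ge1/9$, the claimed bound exceeds $m$ and any prior will do. Otherwise, take
$$\Lambda=2m^{3\sqrt\xi},\qquad\tau=(Nm^4/\Lambda)^{1/3},\qquad K=(N+1)\log m,\qquad B=K+2\eta\log m .$$

On $\operatorname{Supp}\nu_N$, let $\rho=\log(p_N/\nu_N)$. Let $\sigma(s)$ be the least value of $\rho$ at a node of $\operatorname{Supp}\nu_N$ reachable from $s$ by a toll-free path. Put $\sigma(s)=\infty$ if there is no such node. By (1) and (2),
$$P^*(x\,|\,x_0)\le\exp\big(-c(x)-\eta\rho(x_N)+\eta\sigma(x_0)\big).$$
Call a path *regular* if
$$c(x)+\eta\rho(x_N)\le\eta\sigma(x_0)+K. \tag{7}$$
The irregular paths have total mass at most $m^Ne^{-K}=1/m$.

Define $h(u)=p_N(\rho\ge u)$. A toll-free path charged by $Q$ satisfies $\rho(x_N)\ge\sigma(x_0)$. Therefore
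$$\nu_0(\sigma\ge u)\le\delta+\nu_N(\rho\ge u)\le\delta+e^{-u}h(u). \tag{8}$$
Let $\kappa=K/\eta=\xi\log m$. By (7), a regular path with $\rho(x_N)\ge u+\kappa$ has $\sigma(x_0)\ge u$. Hence
$$h(u+\kappa)\le\delta+1/m+e^{-u}h(u).$$
With $u_j=\log2+j\kappa$, induction on $j\ge0$ gives
$$h(u_j)\le2\delta+2/m+e^{-\kappa j(j-1)/2}.$$

Take $j=1+\lceil\sqrt{2/\xi}\,\rceil$. The last term is then at most $1/m$, and
$$u_j\le\log2+(2\xi+\sqrt{2\xi})\log m\le\log\Lambda .$$
So $p_N\le\Lambda\nu_N$ outside a set of $p_N$-mass at most $2\delta+3/m$. By (6), every link with $c_e<B$ carries at most
$$\omega\sqrt{\Lambda N\tau}+2\delta+3/m. \tag{9}$$

A regular path through a link with $c_e=B$ satisfies $\sigma(x_0)-\rho(x_N)\ge2\log m$. Thus either $\rho(x_N)\le-\log m$ or $\sigma(x_0)\ge\log m$. The first event has probability at most $1/m$. By (8), the second has probability at most $\delta+1/m$. Adding the irregular paths, such a link carries at most $\delta+3/m$, so (9) bounds its load too.

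Finally, $\sqrt{\Lambda N\tau}=Nm^2/\tau=\Lambda^{1/3}(Nm)^{2/3}$. Therefore
$$\mathcal L(P^*)/\omega\le3\Lambda^{1/3}(Nm)^{2/3}+3\le7N^{2/3}m^{2/3+\sqrt\xi}.\qquad∎$$

## VII. Sharpness of the exponent 2/3

The construction contains two arrays of $r^2$ narrow routes. Whatever the prior, the most attractive narrow route competes with the whole of the other array.

*Proof of Theorem 4.* The graph $D$ has four levels of junctions. For $\beta\in\{1,2\}$ and $i,j\in\{1,\dots,r\}$, they are as follows.

| Level | Junctions |
|---|---|
| 0 | $s_0,\ s_i^\beta,\ s_*^\beta$ |
| 1 | $u_0,\ u_i^\beta$ |
| 2 | $v_0,\ v_j^\beta$ |
| 3 | $y_0,\ y_j^\beta,\ y_*^\beta$ |

For all values of the indices there are corridors of width $r^2$
$$s_i^\beta\to u_i^\beta,\qquad s_*^\beta\to u_i^\beta,\qquad u_i^\beta\to v_0,\qquad v_0\to y_0,$$
$$s_0\to u_0,\qquad u_0\to v_j^\beta,\qquad v_j^\beta\to y_j^\beta,\qquad v_j^\beta\to y_*^\beta,$$
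and corridors $u_i^\beta\to v_j^\beta$ of width one. Put a loop at every relay between levels 2 and 3. There are at most $16r^3$ relays and $48r^3$ links, so the completion has at most $384r^3$ links.

A direct path from level 0 to level 3 visits the four levels at times $0,2,4,N$. For junctions $z$ and $z'$, let $[z,z']$ be the total weight of the segments in $D$ joining them at the corresponding times.

Suppose first that some $[s_i^\beta,y_0]$ or $[s_0,y_j^\beta]$ vanishes. The demand between those two nodes has $\mathcal L^*\le1/r^2$, while its bridge uses the bypass link with probability one. We may therefore assume that all these weights are positive. Define
$$\gamma=\max_{\beta,i,j}\frac{[u_i^\beta,v_j^\beta]}{[u_i^\beta,y_0]\,[s_0,v_j^\beta]}.$$
By symmetry, let the maximum be attained at $(1,i,j)$. Write
$$s=s_i^1,\qquad y=y_j^1,\qquad s_*=s_*^2,\qquad y_*=y_*^2 .$$
Weights multiply along paths, so $[s,y]=\gamma\,[s,y_0][s_0,y]$. In the other array,
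$$[s_*,y_*]=\sum_{i',j'}[s_*,u_{i'}^2][u_{i'}^2,v_{j'}^2][v_{j'}^2,y_*]\le\gamma\,[s_*,y_0][s_0,y_*].$$
Consequently,
$$[s_*,y_*]\,[s,y_0]\,[s_0,y]\ \le\ [s_*,y_0]\,[s_0,y_*]\,[s,y]. \tag{10}$$

Let $\nu_0$ be uniform on $\{s_*,s,s_0\}$ and $\nu_N$ uniform on $\{y_*,y,y_0\}$. Each of the three pairs on the left of (10) is joined by $r^2$ paths, and these $3r^2$ paths can be chosen link-disjoint. Hence $\mathcal L^*\le1/(3r^2)$.

Let $\pi(z,z')$ be the $P^*$-mass of the direct paths from $z$ to $z'$. By (1), inequality (10) also holds for $\pi$, since the endpoint factors are the same on both sides. The six pairs in (10) are the only pairs of these sources and destinations joined by direct paths.

Put $L=\mathcal L(P^*)$ and $\epsilon=\|p_N-\nu_N\|_\infty$. The paths that are not direct have mass at most $L$. Also $\pi(s,y)\le L$, because those paths cross one corridor of width one. The marginals at $s$ and $y$ give
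$$\pi(s,y_0)\ge\tfrac13-2L,\qquad\pi(s_0,y)\ge\tfrac13-\epsilon-2L .$$
The marginals at $y_0$, $s_0$ and $s_*$ then give
$$\pi(s_*,y_0)\le\epsilon+2L,\qquad\pi(s_0,y_*)\le\epsilon+2L,\qquad\pi(s_*,y_*)\ge\tfrac13-\epsilon-3L .$$
If $L+\epsilon<1/14$, the left side of (10) for $\pi$ exceeds $(5/42)^3$, and the right side is less than $4/14^3$. This is impossible, since $(5/3)^3>4$. ∎

## VIII. Final comments

The relaxation in [1] yields a contraction bound that is independent of the network. We have shown that it carries a cost which the choice of prior cannot remove. Crossing routes force some destinations to be exponentially more attractive than others, and a weak terminal penalty lets the mass collect there. For $\eta=1$ and logarithmic horizon, Theorem 1 determines the resulting worst-case ratio up to a factor $O(\log m)$.

Several questions remain open. The undirected network of Theorem 1 is used at a horizon equal to its diameter, and we prove nothing about undirected networks with spare time. Theorem 3 bounds the load, but for finite $\eta$ it does not assert that $p_N$ is close to $\nu_N$. Likewise, for finite $\eta$, Theorem 4 allows a bridge to avoid a large load by missing its target. The exact exponent of $R$ at finite $\eta$ is therefore not determined, nor is the optimal dependence on $N$ when $\eta=\infty$.

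## References

[1] Y. Chen, T. Georgiou, M. Pavon and A. Tannenbaum, "Relaxed Schrödinger bridges and robust network routing," arXiv:1801.07852, 2018.

[2] Y. Chen, T. Georgiou, M. Pavon and A. Tannenbaum, "Robust transport over networks," arXiv:1603.08129, 2016.

[3] Y. Chen, T. Georgiou, M. Pavon and A. Tannenbaum, "Efficient-robust routing for single commodity network flows," arXiv:1701.07625, 2017.

[4] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *Proc. STOC*, 2008.

[5] Y. Azar, E. Cohen, A. Fiat, H. Kaplan and H. Räcke, "Optimal oblivious routing in polynomial time," *Proc. STOC*, 2003.

[6] M. Hajiaghayi, R. Kleinberg, H. Räcke and T. Leighton, "Oblivious routing on node-capacitated and directed graphs," *ACM Trans. Algorithms*, vol. 3, no. 4, 2007.

[7] A. Ene, G. Miller, J. Pachocki and A. Sidford, "Routing under balance," arXiv:1603.09009, 2016.

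[8] D. Xu, M. Chiang and J. Rexford, "Link-state routing with hop-by-hop forwarding can achieve optimal traffic engineering," *IEEE/ACM Trans. Networking*, vol. 19, no. 6, 2011.

[9] P. Theodoropoulos, J. Nam, E. Theodorou and J. Choi, "Generalized Schrödinger bridge on graphs," arXiv:2602.04675, 2026.

[10] A. Balsubramani, "Cost-augmented Schrödinger bridges on graphs are exactly solvable: a Feynman–Kac tilt replaces learned control," arXiv:2610.02195, 2026.

[11] J. Hendrickx, R. Jungers, A. Olshevsky and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," arXiv:1211.6324, 2012.

[12] F. Behrend, "On sets of integers which contain no three terms in arithmetical progression," *Proc. Nat. Acad. Sci. USA*, vol. 32, 1946.

[13] W. Hesse, "Directed graphs requiring large numbers of shortcuts," *Proc. SODA*, 2003.

[14] Y. Shi, V. De Bortoli, A. Campbell and A. Doucet, "Diffusion Schrödinger bridge matching," *Proc. NeurIPS*, 2023.
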